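# Perturbed Variational Inequalities, Minimax Values and Inverse Mappings Without Continuity of the Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper treats perturbed variational inequalities whose data are differentiable everywhere but not continuously differentiable. The tool is a deformation theorem for continuous functions that, at each point, are nearly convex on some sequence of shrinking balls. Every Fréchet differentiable function is of this kind. Three results follow. First, for a locally Lipschitz function of this kind on $\mathbb R^n$, the limiting subdifferential keeps the variational inequality property under every continuous perturbation, although its values need not be convex. Second, a Fréchet differentiable function on a Banach space with the mountain pass geometry has a Palais–Smale sequence at the mountain pass level. Third, Robinson's strong regularity theorem and the inverse mapping theorem hold for Fréchet differentiable mappings between Banach spaces, provided that the linearizations at all nearby points are regular with a common constant. Planar examples show that, in the first result, near convexity cannot be dropped and the limiting subdifferential cannot be replaced by the gradient.

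**Key words:** *variational inequality property, perturbation, limiting subdifferential, discontinuous derivative, mountain pass theorem, strong regularity*

**Mathematics Subject Classification:** *47J20; 49J52; 58E05; 47J07; 90C31.*

## 1 Introduction

Let $K\subset\mathbb R^n$ be a nonempty closed convex set and let $F:K\rightrightarrows\mathbb R^n$. The variational inequality VI$(F,K)$ asks for $x\in K$ and $\xi\in F(x)$ with

$$\langle \xi,y-x\rangle\ge 0,\quad \forall\,y\in K. \tag{1.1}$$

Li and He [17] proved that, under a coercivity condition, (1.1) remains solvable when a small continuous mapping $q$ is added to $F$. They assume that $F$ is upper semicontinuous with compact convex values; the single-valued case is in [10, Corollary 5.5.12]. For perturbations along a direction they work with the *variational inequality property* of [13], that is, solvability on every compact convex subset of $K$.

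Their motivating example is a subdifferential of an objective function $f$. The gradient of any differentiable function has the variational inequality property, because minimizers exist. So does the limiting subdifferential $\partial f$ of any locally Lipschitz function. But once a non-gradient mapping $q$ is added, there is nothing to minimize. The usual fixed point theorems do not apply either. The gradient may be discontinuous, and even for differentiable $f$ a value of $\partial f$ can be any compact connected set with nonempty interior [6]. The standard remedy is to pass to the convex hull of $\partial f$, which is the Clarke subdifferential, and so to accept a weaker notion of solution. We ask when this is unnecessary.

The same difficulty occurs in critical point theory. The mountain pass theorem [1] and its version for variational inequalities [22] assume a $C^1$ smooth part, and [11] assumes norm-to-weak\* continuity of the derivative. The nonsmooth theories give points that are almost critical for the Clarke subdifferential [4] or for the weak slope [5, 14, 16]. For a differentiable function, neither condition says that the derivative at those points is small.

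It also occurs in stability theory. Robinson's theorem [19] and the inverse mapping theorem require continuous or strict differentiability; see [7]. In finite dimensions, inversion theorems for merely differentiable mappings are known [18, 21]. In Banach spaces, a bound on the inverses of the derivatives gives existence of solutions [9]. We know of no earlier proof that it gives uniqueness in general Banach spaces.

This paper treats the three questions with one result, Theorem 3.1. It deforms finite-dimensional families of points downhill, using only a lower bound on the slope and a pointwise bound on the lack of convexity. Theorem 3.2 deduces a minimax principle for Fréchet differentiable functions on Banach spaces. Theorems 4.2, 4.3 and 4.6 remove the convex hull from the perturbed variational inequality when $f$ is locally Lipschitz and nearly convex at each point. Theorem 4.7 gives uniqueness and Lipschitz stability for differentiable generalized equations whose linearizations are regular with a common constant.

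## 2 Preliminary Results

Open balls are denoted by $\mathbb B(x,r)$, and $N_K$ is the normal cone mapping of $K$. For $K\subset\mathbb R^n$ put $K_r:=\{x\in K:\|x\|\le r\}$. We use two coercivity conditions from [17].

**(A2)** There is $r>0$ such that each $x\in K\setminus K_r$ admits $y\in K$ with $\|y\|<\|x\|$ and $\sup_{\xi\in F(x)}\langle\xi,y-x\rangle<0$.

**(B1)** There is $r>0$ such that each $x\in K\setminus K_r$ admits $y\in K_r$ with $\sup_{\xi\in F(x)}\langle\xi,y-x\rangle\le0$.

Let $(M,d)$ be a complete metric space and let $f:M\to\mathbb R$ be continuous. The *slope* of $f$ at $z$ is

$$|\nabla f|(z):=\limsup_{y\to z,\ y\ne z}\frac{\max\{f(z)-f(y),0\}}{d(y,z)},$$

with the value $0$ at isolated points. If $M=K$ is a closed convex subset of a Banach space and $f$ is Fréchet differentiable at $z$, then differentiation along segments gives

$$\langle f'(z),y-z\rangle\ge-|\nabla f|(z)\,\|y-z\|,\quad\forall\,y\in K. \tag{2.1}$$

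Let $C\ni0$ be a convex subset of a normed space. For $u:C\to\mathbb R$ and $r>0$ put

$$\rho(u,r):=\sup\Big\{u\Big(\sum_i\lambda_iw_i\Big)-\sum_i\lambda_iu(w_i)\Big\}\ge0,$$

where the supremum runs over all finite convex combinations of points $w_i\in C\cap\mathbb B(0,r)$. This is the lack of convexity in the sense of Aubin and Ekeland [3]. If $p$ is convex and $e(w)=o(\|w\|)$, then directly from the definition

$$\rho(u+p+e,r)\le\rho(u,r)+o(r). \tag{2.2}$$

**Definition 2.1.** A *chart at* $z\in M$ is a homeomorphism $\varphi$ from such a set $C$ onto an open subset of $M$, with $\varphi(0)=z$ and $d(\varphi(w),z)=\|w\|+o(\|w\|)$. Relative to this chart, put

$$\kappa_f(z):=\liminf_{r\downarrow0}\frac{\rho(f\circ\varphi,r)}{r}.$$

We call $f$ *nearly convex at* $z$ if $\kappa_f(z)=0$.

On a closed convex subset $K$ of a Banach space we always use the chart $\varphi(w)=z+w$, $w\in K-z$. Then $\kappa_f$ does not increase when $f$ is restricted to a closed convex subset, or when a continuous affine function is added. Other charts are needed only in Theorem 4.7.

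**Proposition 2.2.** *Let $K$ be a closed convex subset of a Banach space $X$. Then $\kappa_f=0$ on $K$ in each of the following cases.*

(i) *$f$ is Fréchet differentiable at every point of $K$.*

(ii) *$f=\psi\circ\Phi$, where $\Phi$ is Fréchet differentiable with values in a Banach space and $\psi$ is continuous and convex on that space. This includes maxima of finitely many differentiable functions.*

(iii) *$X=\mathbb R^n$, $f$ is locally Lipschitz near $K$, and at each $z\in K$ the directional derivative $f'(z;\cdot)$ exists and is convex.*

*Proof.* By (2.2) with $u=0$, it suffices to write $f(z+w)=p(w)+o(\|w\|)$ with $p$ convex. In (ii), which contains (i), take $p(w)=\psi(\Phi(z)+\Phi'(z)w)$ and use that $\psi$ is locally Lipschitz. In (iii) take $p=f(z)+f'(z;\cdot)$. The difference quotients are equi-Lipschitz, so they converge uniformly on the unit sphere. □

**Definition 2.3.** Let $\sigma>0$. A set $A\subset M$ is *$\sigma$-invariant* if

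$$x\in A,\quad f(y)+\sigma d(y,x)\le f(x)\quad\Longrightarrow\quad y\in A.$$

Unions and intersections of $\sigma$-invariant sets are $\sigma$-invariant, and a $\sigma$-invariant set is $\tau$-invariant for every $\tau\ge\sigma$. The sets $\{f<a\}$ and $\{f+\sigma d(\cdot,z)<a\}$ are open and $\sigma$-invariant.

A *polyhedral pair* $(P,P_0)$ is a finite simplicial complex with a possibly empty subcomplex. All maps of such pairs are assumed continuous.

**Definition 2.4.** Let $V\subset W\subset M$. The pair $(W,V)$ is *$k$-connected* if every map $(P,P_0)\to(W,V)$ of a polyhedral pair with $\dim P\le k$ is homotopic in $W$, relative to $P_0$, to a map into $V$.

**Lemma 2.5.** *Let $E,U\subset M$ be open, and let $\gamma:(P,P_0)\to(E\cup U,U)$ with $\dim P\le k$. After a subdivision, $P$ is the union of subcomplexes $Q$ and $R$ such that*

$$\gamma(Q)\subset E,\qquad\gamma(R)\subset U,\qquad Q\cap P_0=\emptyset,\qquad\dim(Q\cap R)\le k-1.$$

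*Proof.* Subdivide until every closed simplex lies in one of the open sets $\gamma^{-1}(E)\setminus P_0$ and $\gamma^{-1}(U)$. Let $R$ consist of the simplices mapped into $U$. Let $Q$ consist of the remaining simplices and their faces. A simplex of $Q\cap R$ is a proper face of a simplex outside $R$, so its dimension is at most $k-1$. □

We use four standard facts.

**(F1)** Ekeland's principle [8]. If $f$ is bounded below on $M$, $x\in M$ and $\sigma>0$, there is $z$ with $f(z)+\sigma d(z,x)\le f(x)$ and $f(y)+\sigma d(y,z)\ge f(z)$ for all $y\in M$.

**(F2)** Polyhedral pairs have the homotopy extension property [12, Proposition 0.16]. A map from a subcomplex into a nonempty convex set extends to the whole complex with values in that set.

**(F3)** For $f$ locally Lipschitz on an open subset of $\mathbb R^n$, the limiting subdifferential $\partial f(x)$ consists of the limits of Fréchet subgradients at points tending to $x$. For differentiable $f$ these are the limits of gradients. The mapping $\partial f$ has nonempty values and closed graph, and is locally bounded. If $y$ is a local minimizer of $f+\psi$ on a closed convex set $D$, with $\psi$ finite and convex, then $0\in\partial f(y)+\partial\psi(y)+N_D(y)$. See [20, Chapters 8–10].

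**(F4)** Cellina's theorem [2, Section 1.12]. Let $G$ be upper semicontinuous on a compact set $D\subset\mathbb R^n$, with nonempty compact convex values in $\mathbb R^n$. For each $\varepsilon>0$ there is a continuous mapping on $D$ whose graph lies in the $\varepsilon$-neighbourhood of the graph of $G$.

## 3 Deformation Without Continuity of the Derivative

### 3.1 The Deformation Theorem

**Theorem 3.1.** *Let $f$ be continuous on a complete metric space $M$. Let $k\ge0$ be an integer and let $\sigma,\theta>0$. Let $V\subset W$ be open $\sigma$-invariant sets, with $f$ bounded below on $W\setminus V$. Assume that $W\setminus V$ lies in an open set $O$ such that every $z\in O$ has a chart and satisfies*

$$\kappa_f(z)<\theta,\qquad|\nabla f|(z)>\sigma+k\theta. \tag{3.1}$$

*Then $(W,V)$ is $k$-connected.*

*Proof.* We use induction on $k$, for all data at once. The induction hypothesis is not used when $k=0$.

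Let $\gamma:(P,P_0)\to(W,V)$ with $\dim P\le k$. Say that a set $U\subset W$ *absorbs* $\gamma$ if $\gamma$ is homotopic in $W$, relative to $P_0$, to a map into $U$. Suppose that $V$ does not absorb $\gamma$. Put $\tau:=\sigma+\theta$.

*Step 1: a maximal set.* Consider the open $\tau$-invariant sets $U$ with $V\subset U\subset W$ that do not absorb $\gamma$. The set $V$ is one of them. The union of a nonempty chain of them is again one of them, because a compact subset of the union lies in a member of the chain. By Zorn's lemma there is a maximal such set $U$. Since $W$ absorbs $\gamma$, there is a point $x\in W\setminus U$.

The set
$$Z:=\{y\in M\setminus U:\ f(y)+\sigma d(y,x)\le f(x)\}$$
is closed and contains $x$. It lies in $W\setminus V$, since $W$ is $\sigma$-invariant. Apply (F1) on $Z$ to obtain $z\in Z$ such that
$$h(y):=f(y)-f(z)+\sigma d(y,z)$$
is nonnegative on $Z$. A point $y\notin U$ with $h(y)<0$ would belong to $Z$, by the triangle inequality. Hence

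$$z\in W\setminus U,\qquad\{h<0\}\subset U. \tag{3.2}$$

*Step 2: a small enlargement.* Let $\varphi:C\to M$ be the chart at $z$. Choose $\lambda\in(0,1)$ with $\kappa_f(z)<\lambda\theta$. For all small $r>0$, the open set
$$B:=\varphi\big(C\cap\mathbb B(0,r)\big)$$
lies in $O\cap W$, the function $f$ is bounded on $B$, and $B$ contains $\mathbb B(z,\lambda r)$. The last property holds because every point near $z$ has the form $\varphi(w)$ with $w$ small, and then $d(\varphi(w),z)\ge\lambda\|w\|$.

We have $h(\varphi(w))=f(\varphi(w))-f(z)+\sigma\|w\|+o(\|w\|)$. By (2.2), we can therefore fix such an $r$ and a number $\delta$ with

$$\rho(h\circ\varphi,r)<\delta<\lambda\theta r. \tag{3.3}$$

Define
$$E:=W\cap\{h+\theta d(\cdot,z)<\lambda\theta r-\delta\},\qquad A:=E\cap\{h<-\delta\}.$$
Both sets are open and $\tau$-invariant, and $z\in E$. A point $y\in E\setminus A$ satisfies $d(y,z)<\lambda r$. Together with (3.2), this gives

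$$A\subset E\cap U,\qquad E\subset A\cup B. \tag{3.4}$$

There is a nonempty set $D$, with $\varphi^{-1}(D)$ convex, such that

$$A\cap B\subset D\subset B\cap U. \tag{3.5}$$

Indeed, if $A\cap B\neq\emptyset$, take $D:=\varphi(\operatorname{conv}\varphi^{-1}(A\cap B))$. By (3.3), $h<0$ on $D$, so $D\subset U$. If $A\cap B=\emptyset$, take $D:=\{y\}$, where $y\in B$ and $h(y)<0$. Such a point exists because $|\nabla f|(z)>\sigma$.

*Step 3: lowering the interface.* The set $E\cup U$ is open and $\tau$-invariant, lies in $W$, and is strictly larger than $U$. So it absorbs $\gamma$, and we may assume that $\gamma(P)\subset E\cup U$. Take $Q,R$ from Lemma 2.5 and put $S:=Q\cap R$. Then $\gamma(S)\subset E\cap U$ and $\dim S\le k-1$.

The map $\gamma|_S$ is homotopic in $E\cap U$ to a map into $A$. If $k=0$, this holds because $S$ is empty. If $k\ge1$, apply the induction hypothesis to the pair $(E\cap U,A)$, with $\tau$ in place of $\sigma$. Both sets are open and $\tau$-invariant. By (3.4), their difference lies in $B$. On $B$ the function $f$ is bounded, $\kappa_f<\theta$, and
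$$|\nabla f|>\sigma+k\theta=\tau+(k-1)\theta.$$
Thus the pair is $(k-1)$-connected, which gives the homotopy.

By (F2), extend this homotopy over $Q$ with values in $E$. Extend it also over $R$ with values in $U$, keeping $P_0$ fixed; this is possible since $S\cap P_0=\emptyset$. We may therefore assume that

$$\gamma(Q)\subset E,\qquad\gamma(S)\subset A,\qquad\gamma(R)\subset U.$$

*Step 4: filling by convexity.* By (3.4), $\gamma$ maps $(Q,S)$ into $(B\cup A,A)$. Lemma 2.5 gives $Q=Q'\cup R'$ with $\gamma(Q')\subset B$, $\gamma(R')\subset A$ and $Q'\cap S=\emptyset$. By (3.5), $\gamma(Q'\cap R')\subset D$. By (F2), there is a map $\beta:Q'\to D$ that agrees with $\gamma$ on $Q'\cap R'$.

Join $\gamma|_{Q'}$ to $\beta$ by the straight-line homotopy in the chart, and keep $\gamma$ fixed on $R'\cup R$. The moving part stays in $B\subset W$. The final map takes its values in $D\cup A\cup U=U$. So $U$ absorbs $\gamma$, a contradiction. □

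Enlarging an open set by small cones is reminiscent of the non-characteristic deformation arguments of sheaf theory [15]. Here the induction on dimension takes the place of continuity of the derivative. The point $z$ is chosen before the radius $r$, so no uniformity in $z$ is needed in Definition 2.1.

### 3.2 Minimax Values

**Theorem 3.2.** *Let $K$ be a closed convex subset of a Banach space $X$, and let $f:K\to\mathbb R$ be continuous with $\kappa_f\le\kappa<\infty$ on $K$. Let $(P,P_0)$ be a polyhedral pair with $\dim P=k$ and $P_0\ne\emptyset$. Let $\Gamma$ be the set of continuous extensions $P\to K$ of a map $\gamma_0:P_0\to K$. Assume that*

$$c:=\inf_{\gamma\in\Gamma}\max_Pf\circ\gamma>\max_{P_0}f\circ\gamma_0.$$

*Then there are $x_j\in K$ with $f(x_j)\to c$ and $\limsup_j|\nabla f|(x_j)\le k\kappa$.*

*In particular, if $f$ is Fréchet differentiable, there are $x_j\in K$ and $\varepsilon_j\to0$ with $f(x_j)\to c$ and*
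$$\langle f'(x_j),y-x_j\rangle\ge-\varepsilon_j\|y-x_j\|,\quad\forall\,y\in K.$$
*For $K=X$ this says that $\|f'(x_j)\|\to0$.*

*Proof.* By (F2), $\Gamma\neq\emptyset$, so $c$ is finite. If no such sequence exists, there is $\varepsilon>0$ such that $|\nabla f|>k\kappa+\varepsilon$ on $O:=\{|f-c|<2\varepsilon\}$ and $\max f\circ\gamma_0<c-\varepsilon$. Choose $\sigma>0$ and $\theta>\kappa$ with $\sigma+k\theta\le k\kappa+\varepsilon$.

By Theorem 3.1, the pair $(\{f<c+\varepsilon\},\{f<c-\varepsilon\})$ is $k$-connected. Some $\gamma\in\Gamma$ maps $(P,P_0)$ into this pair. Hence some element of $\Gamma$ maps $P$ into $\{f<c-\varepsilon\}$, which contradicts the definition of $c$. The last assertions follow from Proposition 2.2 and (2.1). □

**Remark 3.3.** The case $P=[0,1]$, $P_0=\{0,1\}$ is the mountain pass theorem. Balls and their boundaries give the saddle point and linking theorems. The conclusion is a Palais–Smale sequence; we do not assert that the derivative vanishes at its limit. For $k=1$ the bound $k\kappa$ is attained by $f(x)=-|x|$ on $\mathbb R$, where $\kappa=1$ and the slope is $1$ everywhere.

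## 4 Solvability of Perturbed Variational Inequalities

### 4.1 Perturbed by a Nonlinear Mapping

We first combine Theorem 3.1 with Brouwer's theorem. The result is a first-order form of Ky Fan's inequality in which near convexity at each point replaces convexity.

**Theorem 4.1.** *Let $D\subset\mathbb R^n$ be nonempty, compact and convex. Let $g:D\times D\to\mathbb R$ be continuous, and write $g_x:=g(x,\cdot)$. Assume that $\kappa_{g_x}\le\kappa<\infty$ on $D$ for every $x\in D$. Then for each $\varepsilon>0$ there are $x,y\in D$ with*
$$\|x-y\|<\varepsilon,\qquad|\nabla g_x|(y)\le n\kappa+\varepsilon.$$

*Proof.* Subtracting $g(x,x)$, we may assume that $g_x(x)=0$. Suppose that the conclusion fails for some $\varepsilon$. Choose $\sigma>0$ and $\theta>\kappa$ with $\sigma+n\theta\le n\kappa+\varepsilon$, and put $\eta:=\sigma\varepsilon/(n+2)$.

The set $D$ is homeomorphic to a simplex of dimension at most $n$. So it has a finite topological triangulation so fine that

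$$\max_{y\in D}|g_x(y)-g_{x'}(y)|+\sigma\|x-x'\|<\eta \tag{4.1}$$

whenever $x,x'$ lie in the same simplex. For each simplex $\Delta$, of dimension $k$, fix a point $x=x_\Delta\in\Delta$ and put

$$\begin{aligned}
W_\Delta&:=\{y\in D:\ g_x(y)+\sigma\|y-x\|<(k+1)\eta\},\\
V_\Delta&:=\{y\in W_\Delta:\ g_x(y)<-(n+1-k)\eta\}.
\end{aligned}$$

These sets have three properties.

(a) If $\Delta'$ is a proper face of $\Delta$, then $W_{\Delta'}\subset W_\Delta$ and $V_{\Delta'}\subset V_\Delta$. This follows from (4.1), since $\dim\Delta'\le k-1$.

(b) $\Delta\subset W_\Delta\setminus V_\Delta$. Indeed, for $y\in\Delta$, (4.1) with $x'=y$ gives $|g_x(y)|+\sigma\|y-x\|<\eta$.

(c) $(W_\Delta,V_\Delta)$ is $k$-connected. Both sets are open and $\sigma$-invariant for $g_x$. On their difference, $\sigma\|y-x\|<(n+2)\eta=\sigma\varepsilon$. So Theorem 3.1 applies to $g_x$ with $O=D\cap\mathbb B(x,\varepsilon)$.

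We construct a homotopy $H:D\times[0,1]\to D$, starting at the identity, such that for every $\Delta$

$$H(\Delta\times[0,1])\subset W_\Delta,\qquad H(\Delta\times\{1\})\subset V_\Delta. \tag{4.2}$$

Suppose that $H$ has been constructed over the proper faces of a $k$-simplex $\Delta$. Then it is defined on the $k$-cell
$$L:=(\Delta\times\{0\})\cup(\partial\Delta\times[0,1]).$$
By (a) and (b), it maps $L$ into $W_\Delta$ and the boundary $\partial\Delta\times\{1\}$ of $L$ into $V_\Delta$. By (c), $H|_L$ is homotopic in $W_\Delta$, relative to this boundary, to a map into $V_\Delta$. The prism $\Delta\times[0,1]$ is a ball whose boundary consists of the two hemispheres $L$ and $\Delta\times\{1\}$. So this homotopy gives an extension of $H$ to the prism satisfying (4.2).

By (b) and (4.2), the continuous mapping $H(\cdot,1):D\to D$ has no fixed point. This contradicts Brouwer's theorem. □

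From now until Theorem 4.6, $K\subset\mathbb R^n$ is nonempty, closed and convex, $f$ is defined on an open set containing $K$, and $\kappa_f$ refers to the restriction of $f$ to $K$.

**Theorem 4.2.** *Let $D\subset K$ be nonempty, compact and convex.*

(i) *Let $f$ be locally Lipschitz with $\kappa_f\le\kappa<\infty$ on $K$. Let $G:K\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values. Then there are $x\in D$ and $\xi\in G(x)+\partial f(x)$ with*
$$\langle\xi,y-x\rangle\ge-n\kappa\|y-x\|,\quad\forall\,y\in D.$$
*In particular, if $\kappa_f=0$ on $K$, then $G+\partial f$ has the variational inequality property on $K$.*

(ii) *Let $f$ be Fréchet differentiable, not necessarily locally Lipschitz, and let $q:D\to\mathbb R^n$ be continuous. Then for every $\varepsilon>0$ there is $x\in D$ with*
$$\langle\nabla f(x)+q(x),y-x\rangle\ge-\varepsilon\|y-x\|,\quad\forall\,y\in D.$$

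*Proof.* (i) By (F4), choose continuous mappings $q_j$ on $D$ whose graphs lie within $1/j$ of the graph of $G|_D$. Apply Theorem 4.1 to $g(x,y)=f(y)+\langle q_j(x),y\rangle$ with $\varepsilon=1/j$, and call the resulting points $x_j,y_j$. By the definition of the slope, $y_j$ is a local minimizer on $D$ of
$$f+\langle q_j(x_j),\cdot\rangle+(n\kappa+2/j)\|\cdot-y_j\|.$$
By (F3), there is $\zeta_j\in\partial f(y_j)$ with
$$\langle\zeta_j+q_j(x_j),y-y_j\rangle\ge-(n\kappa+2/j)\|y-y_j\|,\quad\forall\,y\in D.$$
The graphs of $G$ and $\partial f$ over $D$ are compact. Along a subsequence, $x_j$ and $y_j$ tend to one point $x$, while $\zeta_j$ tends to an element of $\partial f(x)$ and $q_j(x_j)$ tends to an element of $G(x)$. Passing to the limit proves (i).

(ii) Apply Theorem 4.1 to $g(x,y)=f(y)+\langle q(x),y\rangle$, with $\kappa=0$ and tolerance $1/j$. By (2.1),
$$\langle\nabla f(y_j)+q(x_j),y-y_j\rangle\ge-\|y-y_j\|/j,\quad\forall\,y\in D.$$
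Uniform continuity gives $q(x_j)-q(y_j)\to0$. Take $x=y_j$ with $j$ large. □

**Theorem 4.3.** *Let $F=G+\partial f$, where $G$ and $f$ are as in Theorem 4.2(i) and $\kappa_f=0$ on $K$. Assume (A2). Then for every $m>r$ there is $\varepsilon>0$ with the following property: for each continuous $q:K_m\to\mathbb R^n$ with $\max_{K_m}\|q\|<\varepsilon$, the problem* VI$(F+q,K)$ *has a solution of norm less than $m$.*

*Proof.* We use the truncation of [17]. By (A2), the point of least norm in $K$ belongs to $K_r$, so $K_m\ne\emptyset$. Suppose that the conclusion fails for mappings $q_j$ tending uniformly to $0$ on $K_m$. Theorem 4.2(i), applied to $G+q_j$ on $K_m$, gives $x_j\in K_m$ and $\xi_j\in F(x_j)$ with
$$\langle\xi_j+q_j(x_j),y-x_j\rangle\ge0,\quad\forall\,y\in K_m.$$
If $\|x_j\|<m$, this inequality extends along segments to all $y\in K$. Hence $\|x_j\|=m$ for every $j$.

A cluster point $(x,\xi)$ of $(x_j,\xi_j)$ satisfies $\|x\|=m$, $\xi\in F(x)$ and $\langle\xi,y-x\rangle\ge0$ for all $y\in K_m$. This contradicts (A2). □

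For $f=0$ this gives [17, Theorem 3.1]. The next example shows that the conclusion can fail if $f$ is not nearly convex at even one point.

**Example 4.4.** Let $K=\mathbb R^2$, $f(x)=\|x\|^2-\|x\|$ and $F=\partial f$. Write $x=tu$ with $t\ge0$ and $\|u\|=1$, where $u$ is arbitrary if $t=0$. The elements of $F(x)$ are the vectors $(2t-1)u$. The mapping $F$ is upper semicontinuous with compact values, has the variational inequality property, and satisfies (A2) with $r=1$ and $y=0$. Also, $f$ is smooth outside the origin.

Let $J$ be the rotation through a right angle. For every $\varepsilon>0$, the vector $(2t-1)u+\varepsilon tJu$ never vanishes. So VI$(F+\varepsilon J,K)$ has no solution.

The limiting subdifferential cannot be replaced by the gradient, even if the perturbation is linear.

**Example 4.5.** Define $f(0,t):=t$ and
$$f(s,t):=t-(s^2+s^4)\arctan(t/s^2),\quad s\ne0.$$
Since $|f(s,t)-t|\le\frac\pi2(s^2+s^4)$, the function is differentiable on the line $s=0$, with gradient $(0,1)$. Off this line,
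$$f_t=\frac{t^2-s^6}{t^2+s^4},\qquad f_s=-(2s+4s^3)\arctan\frac t{s^2}+\frac{2(s^3+s^5)t}{s^4+t^2}.$$
The last fraction has modulus at most $|s|+|s|^3$. So $f$ is differentiable and locally Lipschitz on $\mathbb R^2$, and $|f_s|\le18\pi+10<70$ on $D:=[0,2]\times[-1,1]$. If $|t|=s^3$ and $0<s\le1$, then
$$|f_s|=|2s^2-(2s+4s^3)\arctan s|\le5s^4\le5|t|.$$

Let $q(s,t):=(70t,0)$, and suppose that $(s,t)$ solves VI$(\nabla f+q,D)$. The condition in the second coordinate leaves two cases.

- Either $t=s^3$ with $0<s\le1$, or $t=1$ with $s\ge1$. Then $f_s+70t>0$, which forces $s=0$.
- Either $t=-s^3$ with $0<s\le1$, or $t=-1$ with $s\le1$. Then $f_s+70t<0$, which forces $s=2$.

Both cases are contradictory, so there is no solution. On the other hand, $\nabla f(s,s^3)\to0$ as $s\downarrow0$, so the origin solves VI$(\partial f+q,D)$.

### 4.2 Perturbed Along a Direction

Let $\operatorname{barr}(K)$ be the set of $q$ for which $\sup_{x\in K}\langle q,x\rangle$ is finite. The following is the counterpart of [17, Theorem 3.3] for the present class of mappings.

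**Theorem 4.6.** *Let $F=G+\partial f$, where $G$ and $f$ are as in Theorem 4.2(i) and $\kappa_f=0$ on $K$. Assume (B1), and let $q\in\operatorname{int}\operatorname{barr}(K)$. Then there is $m$ such that* VI$(F-\varepsilon q,K)$ *has a solution in $K_m$ for every $\varepsilon>0$.*

*Proof.* The support function of $K$ is finite near $q$, hence bounded above near $q$. So there are $a>0$ and $b$ with $\langle q,x\rangle\le b-a\|x\|$ on $K$. Fix $m>\max\{r,(b+r\|q\|)/a\}$. By (B1), $K_m\ne\emptyset$.

Theorem 4.2(i) gives a solution $x$ of VI$(F-\varepsilon q,K_m)$, with associated $\xi\in F(x)$. If $\|x\|=m$, take $y\in K_r$ from (B1). Then
$$0\le\langle\xi-\varepsilon q,y-x\rangle\le\varepsilon\langle q,x-y\rangle\le\varepsilon(b-am+r\|q\|)<0.$$
Hence $\|x\|<m$, and $x$ solves the problem on $K$. □

### 4.3 Uniqueness Under Constant Perturbations

Let $X,Y$ be Banach spaces, let $\Omega\subset X$ be open, and let $\Phi:\Omega\to Y$ be Fréchet differentiable. Let $N:X\rightrightarrows Y$ have closed graph, with the closure of its domain contained in $\Omega$. Consider the perturbed generalized equation

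$$p\in\Phi(x)+N(x). \tag{4.3}$$

For $Y=X^*$ and $N=N_K$ this is VI$(\Phi-p,K)$. Let $M$ be the graph of $\Phi+N$, and let
$$L_x(u):=\Phi(x)+\Phi'(x)(u-x)+N(u).$$

For $\mu>0$, call $(x,y)\in M$ *$\mu$-regular* if there are open neighbourhoods $\mathcal U$ of $x$ and $\mathcal V$ of $y$ such that $v\mapsto L_x^{-1}(v)\cap\mathcal U$ is single-valued and $\mu$-Lipschitz on $\mathcal V$. This is Robinson's strong regularity [19]. The neighbourhoods may depend arbitrarily on the point.

**Theorem 4.7.** *In this setting the following statements hold.*

(i) *Suppose that all points of $M$ near $(x_0,y_0)\in M$ are $\mu$-regular. Then there is a neighbourhood of $x_0$ in which (4.3) has exactly one solution for each $p$ near $y_0$, and this solution is $\mu$-Lipschitz in $p$.*

(ii) *Suppose that the graph of $N$ is nonempty and connected, and that all points of $M$ are $\mu$-regular. Then (4.3) has exactly one solution for every $p\in Y$, and this solution is $\mu$-Lipschitz in $p$.*

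*Proof.* The set $M$ is closed, hence complete for the metric
$$d\big((x,y),(x',y')\big):=\max\{\|x-x'\|/\mu,\ \|y-y'\|\}.$$
In case (i), put $z_0:=(x_0,y_0)$ and choose $R>0$ so that all points of $M$ in $\mathbb B(z_0,R)$ are $\mu$-regular. In case (ii), take any $z_0\in M$ and $R=\infty$. For $p\in Y$, define $f(x,y):=\|y-p\|$ on $M$. The zeros of $f$ correspond to the solutions of (4.3).

*Step 1: charts.* Let $z=(x,y)$ be $\mu$-regular, and let $s$ be the local inverse of $L_x$. Put
$$e(u):=\Phi(u)-\Phi(x)-\Phi'(x)(u-x).$$
The mapping $(u,v)\mapsto(u,v+e(u))$ is a homeomorphism from the graph of $L_x$ onto $M$. Therefore
$$\varphi(w):=\big(s(y+w),\ y+w+e(s(y+w))\big)$$
maps a small ball about $0\in Y$ homeomorphically onto an open subset of $M$. Since $\|s(y+w)-x\|\le\mu\|w\|$, we have $e(s(y+w))=o(\|w\|)$. Thus $\varphi$ is a chart at $z$, and
$$f(\varphi(w))=\|y-p+w\|+o(\|w\|).$$

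By (2.2), $\kappa_f(z)=0$. If $f(z)>0$, taking $w=t(p-y)$ with $t\downarrow0$ shows that $|\nabla f|(z)\ge1$. If $f(z)=0$, then $f\ge\frac12d(\cdot,z)$ near $z$.

*Step 2: existence.* Let $\sigma\in(0,1)$ and $z_1\in M$ satisfy $d(z_1,z_0)+f(z_1)/\sigma<R$. By (F1), there is $z$ with

$$d(z,z_1)\le f(z_1)/\sigma \tag{4.4}$$

and $|\nabla f|(z)\le\sigma$. This point is $\mu$-regular, so Step 1 gives $f(z)=0$.

*Step 3: uniqueness.* Put
$$W:=\{f+\tfrac12d(\cdot,z_0)<R/2\}\subset\mathbb B(z_0,R).$$
Suppose that distinct zeros $z_1,z_2$ of $f$ are joined by a path in $W$. By Step 1, there is $t\in(0,d(z_1,z_2))$ such that $f\ge t/2$ at all points at distance $t$ from $z_1$. Apply Theorem 3.1 with
$$V=W\cap\{f<t/2\},\quad O=W\cap\{f>0\},\quad k=1,\quad\sigma=\tfrac12,\quad\theta=\tfrac14.$$
It gives a path in $V$ from $z_1$ to $z_2$. This path contains a point at distance $t$ from $z_1$, a contradiction.

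*Step 4: conclusion.* In case (ii), $W=M$ is homeomorphic to the graph of $N$, so it is connected. By Step 1 it is locally path connected, hence path connected. Steps 2 and 3 give a unique zero $z(p)$ for each $p$. Apply (4.4) with $z_1=z(p')$ and let $\sigma\uparrow1$. This gives $d(z(p),z(p'))\le\|p-p'\|$, which is the required estimate.

In case (i), the chart at $z_0$ provides a path connected neighbourhood $B_0\subset\mathbb B(z_0,R/5)$ of $z_0$. If $f$ has a zero in $B_0$, then $f<2R/5$ on $B_0$, so $B_0\subset W$. By Step 3, $f$ has at most one zero in $B_0$.

Choose $b\in(0,R/5]$ with $M\cap\mathbb B(z_0,b)\subset B_0$. Let $p,p'\in\mathbb B(y_0,b/4)$ and $\sigma\in(3/4,1)$. Step 2, started at $z_0$, gives zeros $z(p)$ and $z(p')$ at distance less than $b/3$ from $z_0$. Started at $z(p')$, it gives a zero for $p$ within distance $\|p-p'\|/\sigma<2b/3$ of $z(p')$. That zero lies in $B_0$, so it equals $z(p)$. Letting $\sigma\uparrow1$ proves (i), with the neighbourhood $\mathbb B(x_0,\mu b)$. □

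**Corollary 4.8.** *Let $K$ be a nonempty closed convex subset of a Hilbert space $H$, and let $\Phi:H\to H$ be Fréchet differentiable. Assume that for each $x\in K$ the linearized problem*
$$\mathrm{VI}\big(\Phi(x)+\Phi'(x)(\cdot-x)-p,\ K\big)$$
*has a unique solution for every $p\in H$, and that this solution is $\mu$-Lipschitz in $p$, with $\mu$ independent of $x$. Then* VI$(\Phi-p,K)$ *has a unique solution for every $p\in H$, and it is $\mu$-Lipschitz in $p$.*

*Proof.* The graph of $N_K$ is closed. It is connected, being the image of $H$ under $u\mapsto(\Pi u,u-\Pi u)$, where $\Pi$ is the projection onto $K$. Apply Theorem 4.7(ii). □

**Corollary 4.9.** *Let $X,Y$ be Banach spaces, let $\Omega\subset X$ be open, and let $\Phi:\Omega\to Y$ be Fréchet differentiable. Assume that $\Phi'(x)$ is invertible with $\|\Phi'(x)^{-1}\|\le\mu$ for every $x\in\Omega$. Then $\Phi$ is a local homeomorphism with $\mu$-Lipschitz local inverses. If $\Omega=X$, then $\Phi$ is a homeomorphism onto $Y$ with $\mu$-Lipschitz inverse.*

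*Proof.* For the local statement at $x_0$, apply Theorem 4.7(i) with $N=\{0\}$ on a closed ball about $x_0$ in $\Omega$ and $N=\emptyset$ elsewhere. For the global statement, apply Theorem 4.7(ii) with $N\equiv\{0\}$. □

**Remark 4.10.** If $\Phi'$ is continuous, regularity at the single point $(x_0,y_0)$ already gives a locally unique Lipschitz solution [19]. Without continuity it does not, as $x+2x^2\sin(1/x)$ shows at the origin. The global part of Corollary 4.9 is the Hadamard–Lévy theorem with the $C^1$ assumption removed. The existence argument in Step 2 is the standard use of Ekeland's principle, as in [9], and deriving injectivity from a mountain pass argument is an idea of Katriel [16]. Theorem 3.1 makes that idea available when the derivative is discontinuous.
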